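# GROW OR ERASE: SPECTRAL NORMS AND THE LIMITS OF GENERALIZATION IN CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on many tasks in a row may keep fitting its training sets while its test accuracy decays. This *loss of generalization* has been attributed to growing spectral norms, and norm constraints prevent it in experiments. We prove that, on independent and randomly oriented tasks in high dimension, it is forced by the form of the updates. To keep generalizing, a learner must either grow its spectral norm exponentially in the number of tasks or erase its weights at a steady rate. Our bound holds for every data distribution, every architecture above the first layer, and every optimizer whose first-layer updates lie in the span of the current inputs, including SGD and Muon. Its leading constant is sharp. For a leaky ReLU network trained by Muon we then prove the whole phenomenon: the network generalizes when fresh, remains trainable, and falls to chance accuracy, while a spectral cap preserves generalization on every task. Finally, an entropy version of the bound extends the trade-off to arbitrary widths and sample sizes, and to optimizers such as Adam.

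## 1 Introduction

Networks that have been trained before often learn a new task less well than fresh ones (Ash & Adams, 2020; Dohare et al., 2024). Anonymous (2027) isolate a form of this problem in which training error stays low and only test error deteriorates. They propose that continual training inflates spectral norms, that large spectral norms make training lazy in the sense of Chizat et al. (2019), and that laziness harms generalization. In their experiments, a cap on the spectral norm removes the effect.

Their theory covers two steps of this account. Gradient flow from weights with large singular values follows its linearization over a finite horizon, and the orthogonal part of a single update pushes the spectral norm up. Neither statement involves test error or a sequence of tasks. Other analyses treat linear or linearized models (Lin et al., 2023; Kim & Ghasemi, 2026), an abstract feature-selection process (Shin et al., 2024), or traps that obstruct training (Joudaki et al., 2025). The main question is left open. *Must* an unconstrained network lose generalization, or could a better architecture, loss or step-size schedule prevent it?

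We show that in high dimension it must. Let $d$ be the input dimension, $m$ the width of the first layer and $n$ the number of examples per task. Let $\nu$ measure how strongly a test input overlaps the training inputs. Averaged over $T$ tasks, the test advantage over guessing is at most a constant times

$$
\sqrt{(1+\nu)\left(\frac{mn}{d}+\frac{m}{T}\log(\text{growth of the spectral norm})+\text{erasure per task}\right)}.
$$

Erasure is the contraction of the first layer by weight decay or a norm constraint. On a Gaussian mixture that a fresh network learns from one example, a learner with neither erasure nor exponential growth eventually needs $\Omega(\sqrt{d/m})$ examples per task.

The proof tracks the volume spanned by the rows of the first layer. Generalization requires the rows to tilt toward the inputs of the new task. Gradient updates leave the rest of each row untouched, so tilting multiplies the volume by a definite factor. This cannot continue unless the weights grow exponentially or something shrinks them. No linearization is involved.

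Our contributions are the following.

- We bound the generalization of any network trained by a span optimizer, and show that the same quantity forces its first layer to become lazy (Theorem 1).
- We construct a learner that attains the bound, including its leading constant (Theorem 3).
- For a nonlinear network trained by Muon, we prove loss of generalization without loss of trainability, and its prevention by a spectral cap (Theorem 4).
- We prove an entropy version of the bound for any architecture. For gradient flow, the erasure is the integrated trace of the loss Hessian (Theorem 5).

Appendix A credits the earlier ideas on which we build.

## 2 A Budget for Generalization

### 2.1 Setup and Notation

**Task Formulation.** Task $t$ consists of a training set $\mathcal D_t=\{(x_i,y_i)\}_{i=1}^n$ and a test example $(x,y)$, with inputs in $\mathbb R^d$. Almost surely, the training inputs are linearly independent and $x\ne0$. Let $P_t$ be the orthogonal projection onto the span of the training inputs.

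**Assumption 1 (Randomly oriented tasks).** The tasks are independent of one another and of the learner's initialization and random seed. The law of each task is unchanged when one orthogonal matrix is applied to all of its $n+1$ inputs.

Any sequence of data distributions satisfies this once each is shown under a fresh uniform rotation. The data enter our bound through a single number $\nu$, chosen so that for every $t$

$$
\mathbb E\,\Big\|\,\mathbb E\Big[\tfrac{d}{\|x\|^2}P_txx^\top P_t\;\Big|\;\mathcal D_t\Big]\Big\|_{\rm op}\le\nu. \tag{1}
$$

For i.i.d. samples from a rotated distribution, one can take $\nu=d/r$. Here $r=1/\|\mathbb E[xx^\top/\|x\|^2]\|_{\rm op}$ is the effective rank of the inputs before rotation.

**Network Formulation.** After task $t$ the learner predicts

$$f_t(x)=g_t(W_tx),\qquad W_t\in\mathbb R^{m\times d}.$$

The function $g_t$ may depend measurably, in any way, on all training data so far. It can have any depth, activations, biases and normalization layers, and can be trained or reset by any method.

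**Assumption 2 (Span optimizer).** $W_0$ has rank $m$. For each $t$ there is an invertible, possibly data-dependent matrix $M_t\in\mathbb R^{m\times m}$ with

$$W_t(I-P_t)=M_tW_{t-1}(I-P_t). \tag{2}$$

The rows of a first-layer gradient are combinations of training inputs. Averaging gradients preserves this property, as does taking a polar factor or a Newton–Schulz iterate. Hence SGD and Muon (Jordan et al., 2024) satisfy (2) with $M_t=I$, for any loss, batch size, step sizes and number of steps. Momentum is allowed if its buffer is cleared between tasks.

Decoupled weight decay and projection onto a spectral, Frobenius or row-norm ball all multiply $W$ on the left. With these methods, $M_t$ is the product of the multipliers applied during task $t$. We call

$$e_t:=2\log_+\big(1/|\det M_t|\big),\qquad \log_+:=\max\{\log,0\},$$

the *erasure* on task $t$. Unconstrained training has $e_t=0$.

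**Test Advantage.** Fix an evaluation loss $\ell$ with values in $[0,1]$. A *blind* predictor sees the training set and the length of the test input, but not its direction. The advantage over the best blind predictor is

$$\mathrm{Adv}_t:=\inf_h\mathbb E\,\ell\big(h(\mathcal D_t,\|x\|),y\big)-\mathbb E\,\ell\big(f_t(x),y\big),\qquad \overline{\mathrm{Adv}}_T:=\frac1T\sum_{t=1}^T\mathrm{Adv}_t .$$

**Running Example.** A *Gaussian mixture task* draws $\mu\sim N(0,\kappa I_d)$. Its examples are $x=y(\mu+z)$, with independent uniform signs $y$ and $z\sim N(0,I_d)$. We count $yf(x)\le0$ as an error, so $\mathrm{Adv}_t$ is the test accuracy minus $1/2$. Put

$$s:=\kappa\sqrt d,\qquad S:=\frac{ns^2}{1+(n+1)\kappa}.$$

Then (1) holds with $\nu=(1+S)d/(d-3)$ by Lemma 8. For fixed $s$ and $d\to\infty$, the one-example rule $\operatorname{sign}(y_1x_1^\top x)$ has accuracy tending to $\Phi(s)$, where $\Phi$ is the standard normal distribution function.

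### 2.2 Generalization Requires Growth or Erasure

Define the *budget*

$$B_T:=\frac{mn}{d-n-m-1}+\frac1T\,\mathbb E\left[2m\log_+\frac{\|W_T\|_{\rm op}}{\sigma_{\min}(W_0)}+\sum_{t=1}^Te_t\right]. \tag{3}$$

**Theorem 1 (Generalization budget).** *Suppose Assumptions 1 and 2 hold and $n+m+3\le d/2$. Then for every $T\ge1$,*

$$\overline{\mathrm{Adv}}_T\le\sqrt{\Big(1+\frac{\nu}{2\pi}\Big)B_T}+\frac{20(1+\nu)mn}{d}, \tag{4}$$

*and consequently $\overline{\mathrm{Adv}}_T\le6\sqrt{(1+\nu)B_T}$. If $M_t=I$ for all $t$, then also*

$$\frac1T\sum_{t=1}^T\mathbb E\min\left\{1,\ \sup_{v\neq0}\frac{\|(W_t-W_{t-1})^\top v\|^2}{\|W_{t-1}^\top v\|^2}\right\}\le6B_T. \tag{5}$$

When $(1+\nu)B_T$ is small, (4) says that on average the network does little better than a predictor that ignores the direction of its input. Inequality (5) says that the first layer is then lazy: every neuron, and every linear combination of neurons, has a small relative change on a typical task. No large initial weights are assumed.

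**Corollary 2 (Grow or erase).** *In the setting of Theorem 1, let $\varepsilon>0$ satisfy $144(1+\nu)mn\le\varepsilon^2d$. If $\overline{\mathrm{Adv}}_T\ge\varepsilon$, then*

$$\mathbb E\left[2m\log_+\frac{\|W_T\|_{\rm op}}{\sigma_{\min}(W_0)}+\sum_{t=1}^Te_t\right]\ge\frac{\varepsilon^2\,T}{72(1+\nu)}.$$

These results have three consequences for training.

*Unconstrained Muon fails.* With $k$ steps per task, each of spectral norm at most $\eta$, we have $\|W_T\|_{\rm op}\le\|W_0\|_{\rm op}+\eta kT$. For fixed $W_0$, the growth term in (3) is therefore $O(m\log T/T)$. On the mixture with $s\ge1$, the long-run advantage is $O(ns\sqrt{m/d})$. For fixed $n$ and $s$, this is small at all widths up to a constant fraction of $d$.

*Changing the later layers cannot help.* The bound does not involve $g_t$.

*A constraint must be tight enough.* Under a spectral cap of radius $R$, each step shrinks each singular value by a factor of at most $1+\eta/R$. Thus $e_t\le2mk\eta/R$, and radii $R\gg(1+\nu)mk\eta$ also lose generalization.

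### 2.3 The Budget Can Be Spent in Full

**Theorem 3 (Sharpness).** *Let $\lambda\ge0$, $n+m\le d$ and $b=m(n/d+2\lambda)$. There is a learner satisfying Assumption 2 with $M_t=I$ and $\|W_T\|_{\rm op}\le\|W_0\|_{\rm op}+Te^{\lambda T}$ such that, on Gaussian mixture tasks,*

$$\liminf_{t\to\infty}\mathrm{Adv}_t\ge\frac1{\sqrt{2\pi}}\,\mathbb E\sqrt{\frac{Y}{1+Y}},\qquad Y=S(1-e^{-b})\frac{\chi^2_d}{d}.$$

*If $S\to\infty$ and $Sb\to0$, this lower bound and the large-$T$ upper bound (4) for this growth rate both equal $(1+o(1))\sqrt{Sb/(2\pi)}$.*

In this regime we thus know the optimal long-run advantage to first order, over all architectures and span optimizers. The case $\lambda=0$ shows that a condition of the form $\nu mn\ll d$ cannot be dropped from Corollary 2.

## 3 Does a Spectral Cap Restore Generalization?

Theorem 1 does not say whether the network still fits its data, or whether a cap suffices. We settle both questions for one nonlinear network and one optimizer.

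**Network and Optimizer.** Let $f(x)=a^\top\sigma(Wx)$, where $a$ is a fixed unit vector and $\sigma(z)=\max\{z,\gamma z\}$ with $0<\gamma<1$. We run Muon on the hinge loss, with batch size one and no momentum, for $N$ cyclic passes over each training set. An example with margin $y_if(x_i)<1$ triggers the update

$$W\leftarrow\Pi\left(W+\eta\,y_i\frac{q}{\|q\|}\frac{x_i^\top}{\|x_i\|}\right),\qquad q=\sigma'(Wx_i)\odot a, \tag{6}$$

with $\sigma'(0)=1$. Other examples leave $W$ unchanged. In unconstrained training $\Pi$ is the identity. The *spectral cap* clips all singular values at $R$ (Newhouse et al., 2025). The update rule does not use task boundaries.

Let $W_0$ be any full-rank matrix with $\|W_0\|_F\le\eta$ and $W_0^\top a\ne0$. A task is *fitted* if all its training margins end at $3/4$ or above.

**Theorem 4 (Loss of generalization and its cure).** *Fix $n\ge1$ and $\gamma,\varepsilon\in(0,1)$, and set*

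$$\eta=d^{-1/2},\qquad N=\lceil192n/(\gamma^3\varepsilon)\rceil,\qquad R=24n^2N\eta/\gamma^2.$$

*There is $C=\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ such that the following hold on Gaussian mixture tasks with $C\le s^2\le d/C$. Without a constraint, at every width $m$:*

*(i) With probability at least $1-\varepsilon$, the first task is fitted and its test example is classified correctly.*

*(ii) For every $T$, the expected fraction of the first $T$ tasks that are fitted is at least $1-\varepsilon$.*

*(iii) The limit superior of the average test accuracy is at most $3/4+\varepsilon$. If $m\le d/(Cs^2)$, it is at most $1/2+\varepsilon$.*

*With the spectral cap of radius $R$:*

*(iv) If $m\le s^2/C$, the conclusion of (i) holds for every task. With a Frobenius ball of the same radius, it holds at every width.*

For example, take $s=d^{1/4}$ and any width $m\le\sqrt d/C$. The unconstrained network keeps fitting its data in the same number of steps while its test accuracy falls to chance. The capped network generalizes on every task, with one radius for all of these widths. This is the qualitative pattern that Anonymous (2027) observe.

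## 4 Can Width or Another Optimizer Avoid the Trade-off?

Theorem 1 needs $m,n<d$, and entrywise optimizers violate Assumption 2. Replacing volume by entropy gives a bound without these restrictions.

**Tasks.** Each task is now a union of $K$ independent Gaussian mixtures, with $n$ training examples from each. The test example comes from a uniformly chosen one. The sample size $Kn$ may far exceed $d$.

**Learner.** The network $f(\theta;x)$ is any measurable function of $\theta\in\mathbb R^p$ and $x$. Let $Z_t$ consist of $\mathcal D_t$ and any fresh randomness used on task $t$. Training is a map $\theta_t=F_t(\theta_{t-1};Z_t)$ of one of two kinds, each with an erasure $\mathcal E_t$.

- *Smooth training.* The map $F_t(\cdot\,;Z_t)$ is a $C^1$ injection and $\log|\det DF_t(\theta_{t-1};Z_t)|$ is integrable. Set $\mathcal E_t=-\mathbb E\log|\det DF_t(\theta_{t-1};Z_t)|$.
- *Finite-precision training.* We have $\theta_t=\theta_{t-1}+\Delta_t(Z_t,\omega_t)$, where $\omega_t$ is a function of $(\theta_{t-1},Z_t)$ with at most $2^\beta$ values. Set $\mathcal E_t=\beta\log2$.

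**Theorem 5 (Entropy budget).** *Let $\theta_0\sim N(0,\sigma_0^2I_p)$, and suppose every $\theta_t$ has a finite second moment. Then*

$$\overline{\mathrm{Adv}}_T\le\sqrt{\frac{S}{\pi Kd}\left(\frac{p}{2T}\log\frac{\mathbb E\|\theta_T\|^2}{p\sigma_0^2}+\frac1T\sum_{t=1}^T\mathcal E_t\right)}. \tag{7}$$

Suppose from now on that $\mathbb E\|\theta_T\|^2$ grows subexponentially, as it does with a fixed number of bounded steps per task. A long-run advantage $\varepsilon$ then requires erasing $\pi\varepsilon^2d/(nS)$ nats per training example, however large the network is.

**Gradient flow.** For gradient flow on a nonnegative $C^2$ loss $\mathcal L_t$, run for time $\tau$, Liouville's formula gives

$$\mathcal E_t=\mathbb E\int_0^\tau\operatorname{tr}\nabla^2\mathcal L_t(\theta(u))\,du .$$

A penalty $\lambda\|\theta\|^2/2$ contributes $\lambda p\tau$. Without one, all erasure must come from the curvature of the training loss.

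If $f$ is affine in each single parameter and the loss is convex in the output, the Hessian has the same trace as the Gauss–Newton matrix, whose rank is at most $Kn$. Examples are deep linear networks and networks with fixed nonlinear gates. Let $\Lambda$ bound the expected time integral, over a task, of the top Gauss–Newton eigenvalue. Then $\mathcal E_t\le Kn\Lambda$, and the long-run advantage is at most $\sqrt{nS\Lambda/(\pi d)}$ at every width and depth.

**Adam and Lion.** Consider an MLP with $H$ non-input units whose activations and backpropagated signals are stored in $b_0$ bits. Given the example, a per-example gradient is determined by $2b_0H$ bits. Take any optimizer that forms its steps from the current task's gradients alone and adds them exactly to the weights. With $N$ passes it is of the second kind, with $\beta=2b_0HNKn$. Its long-run advantage is at most $\sqrt{nSb_0HN/d}$.

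## 5 Conclusion

On randomly oriented tasks in high dimension, continued generalization requires exponential growth or steady erasure. Optimizers with bounded steps exclude the first option, and norm constraints supply the second.

The results have limits. Theorem 1 is informative when $(1+\nu)mn\ll d$, which excludes the low-dimensional regression experiments of Anonymous (2027). Theorem 5 has no such condition, but we do not bound its erasure term for arbitrarily wide ReLU networks. Theorem 4 trains only the first layer. Tasks that share directions in input space, where old weights can help, remain to be treated.

## AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

# Appendices

## A Other Works

**Interference from old tasks.** A Hopfield network that keeps adding patterns eventually recalls none. Nadal et al. (1986) avoid this with exponentially growing increments, and Parisi (1986) with bounded weights. These are the two options of Corollary 2, for a particular Hebbian rule. Lin et al. (2023) compute the effect of earlier tasks in linear regression, and Goldfarb & Hand (2023) study forgetting on randomly rotated linear tasks. Theorem 1 differs in covering all span optimizers and all architectures above the first layer at once.

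**Span methods.** Single-task lower bounds for span methods appear in Warmuth & Vishwanathan (2005). Du & Su (2026) use the fact that Muon preserves row spans. Our telescoping determinant is related to the elliptical potential argument (Abbasi-Yadkori et al., 2011). The single-task estimates in Appendix D follow the style of Brutzkus et al. (2018) and Frei et al. (2022).

**Information and erasure.** The entropy balance in Appendix E is classical for random maps (Furstenberg, 1963) and is analogous to Landauer's principle (Landauer, 1961). Related views of learning appear in Goldt & Seifert (2017), Kumar et al. (2023) and Caraffa (2026). Brown et al. (2021) and Feldman et al. (2025) proved that accurate classification of high-dimensional clusters requires much information about the training set. Inequality (10) is a version of their result. Theorem 5 combines these two ideas into a bound on test accuracy over a task sequence.

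## B Proof of Theorem 1

### B.1 Conventions

Let $\mathcal F_t$ be generated by the initialization, the seed and $\mathcal D_1,\dots,\mathcal D_t$. When $t$ is fixed we write $P=P_t=UU^\top$, where $U\in\mathbb R^{d\times n}$ has orthonormal columns and is a function of $\mathcal D_t$. If $W(I-P)$ has rank $m$, define

$$G(W)=W(I-P)W^\top,\qquad A(W)=G(W)^{-1/2}WU,$$

$$b(W)=\log\det\big(I+A(W)A(W)^\top\big)=\log\det(WW^\top)-\log\det G(W).$$

The last equality uses $WW^\top=G(W)+WUU^\top W^\top$. Expanding the determinant in eigenvalues gives

$$b(W)\ge\log\big(1+\|A(W)\|_F^2\big). \tag{8}$$

Set $b_t=b(W_t)$ and $b_t^-=b(W_{t-1})$, both computed with $P_t$. They measure how far the rows tilt toward task $t$ after and before training.

We write $\mathrm{TV}$ for the largest difference in the probability of an event, and use three facts.

**(F1)** Let $u$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, and let $m\le D-4$. Its first $m$ coordinates are within $2(m+3)/(D-m-3)$ of $N(0,I_m)$ in TV (Diaconis & Freedman, 1987).

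**(F2)** $\mathrm{TV}(N(v,I),N(0,I))=2\Phi(\|v\|/2)-1\le\|v\|/\sqrt{2\pi}$.

**(F3)** $\mathrm{TV}(N(0,\rho^2I_m),N(0,I_m))\le2\sqrt m\,|\rho^2-1|$. This is trivial for $\rho^2<1/2$. Otherwise it follows from Pinsker's inequality and $\rho^2-1-\log\rho^2\le(\rho^2-1)^2$.

### B.2 Tilting Costs Volume

**Lemma 6.** *Almost surely, $W_{t-1}(I-P_t)$ and $W_t(I-P_t)$ have rank $m$ for every $t$. Moreover,*

$$\mathbb E\,b_t^-\le\frac{mn}{d-n-m-1},\qquad\frac1T\sum_{t=1}^T\mathbb E\,b_t\le B_T.$$

*Proof.* By Assumption 1, the range of $P_t$ is a uniform $n$-dimensional subspace independent of $W_{t-1}$. Since $m+n\le d$, it meets the row space of $W_{t-1}$ trivially almost surely. The rank claims follow from (2) by induction.

The value $b(W)$ is unchanged when $W$ is multiplied on the left by an invertible matrix, or when $W$ and $P$ are rotated together. To compute the law of $b_t^-$, we may therefore let $P$ project onto the first $n$ coordinates and replace $W_{t-1}$ by a standard Gaussian matrix $[\Gamma_1\ \Gamma_2]$. Here $\Gamma_1$ is $m\times n$ and $\Gamma_2$ is $m\times(d-n)$. Using $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$, and the inverse Wishart mean $\mathbb E(\Gamma_2\Gamma_2^\top)^{-1}=I/(d-n-m-1)$, we get

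$$\mathbb E\,b_t^-\le\mathbb E\operatorname{tr}\big[(\Gamma_2\Gamma_2^\top)^{-1}\Gamma_1\Gamma_1^\top\big]=\frac{mn}{d-n-m-1}.$$

Let $V_t=\log\det(W_tW_t^\top)$. By (2), $G(W_t)=M_tG(W_{t-1})M_t^\top$. Hence

$$b_t-b_t^-=V_t-V_{t-1}-2\log|\det M_t|\le V_t-V_{t-1}+e_t.$$

Sum over $t$, use $V_T-V_0\le2m\log(\|W_T\|_{\rm op}/\sigma_{\min}(W_0))$, and take expectations. □

### B.3 Generalization Needs Tilting

**Lemma 7.** *For every $t$,*

$$\mathrm{Adv}_t\le\sqrt{\Big(1+\frac\nu{2\pi}\Big)\mathbb E\,b_t}+\frac{20(1+\nu)mn}{d}.$$

*Proof.* Write $G=G(W_t)$, $A=A(W_t)$ and $D=d-n$.

*Decomposing the test input.* Given $(\mathcal F_t,y,Px,\|x\|)$, the vector $(I-P)x$ is uniform on a sphere in $\ker P$. To see this, apply an independent Haar orthogonal matrix to the task, which preserves its law. Given the original task and the rotated training inputs, this matrix is still a uniform isometry between the orthogonal complements of the two training spans.

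We can therefore write

$$\frac{\sqrt d\,x}{\|x\|}=U\xi+\rho u,\qquad\xi=\frac{\sqrt d\,U^\top x}{\|x\|},\qquad\rho^2=\frac{d-\|\xi\|^2}{D},$$

where $u$ is conditionally uniform on the sphere of radius $\sqrt D$ in $\ker P$. Then

$$\frac{\sqrt d}{\|x\|}G^{-1/2}W_tx=A\xi+\rho\,G^{-1/2}W_t(I-P)u.$$

The matrix $G^{-1/2}W_t(I-P)$ has orthonormal rows lying in $\ker P$. By (F1), (F3) and (F2), the conditional law of the right side is within

$$\delta:=\frac{2(m+3)}{D-m-3}+2\sqrt m\,|\rho^2-1|+\min\Big\{1,\frac{\|A\xi\|}{\sqrt{2\pi}}\Big\}$$

of $N(0,I_m)$ in TV.

*Comparing with a blind predictor.* Let $\zeta\sim N(0,I_m)$ be independent of everything else. The prediction $g_t(\|x\|d^{-1/2}G^{1/2}\zeta)$ has risk within $\mathbb E\delta$ of that of $f_t$. It depends only on $\mathcal D_t$, $\|x\|$ and variables independent of task $t$. Its risk is thus at least that of the best blind predictor, and $\mathrm{Adv}_t\le\mathbb E\delta$.

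*Bounding $\mathbb E\delta$.* Let $\nu_t=\|\mathbb E[\xi\xi^\top\mid\mathcal F_t]\|_{\rm op}$. Independence of the tasks and (1) give $\mathbb E\nu_t\le\nu$. Therefore $\mathbb E\|\xi\|^2\le n\nu$ and $\mathbb E|\rho^2-1|\le n(1+\nu)/D$. Since $D-m-3\ge d/2$, the first two terms of $\delta$ contribute at most

$$\frac{4(m+3)+4\sqrt m\,n(1+\nu)}{d}\le\frac{20(1+\nu)mn}{d}.$$

For the third term we use

$$\min\{1,cw\}\le(1+c)\frac{w}{1+w}\le(1+c)\log(1+w)\qquad(c,w\ge0).$$

Together with Jensen's inequality and (8), this gives

$$\mathbb E\Big[\min\Big\{1,\frac{\|A\xi\|}{\sqrt{2\pi}}\Big\}\,\Big|\,\mathcal F_t\Big]\le\sqrt{\min\Big\{1,\frac{\nu_t\|A\|_F^2}{2\pi}\Big\}}\le\sqrt{\Big(1+\frac{\nu_t}{2\pi}\Big)b_t}.$$

Take expectations and apply the Cauchy–Schwarz inequality. □

### B.4 Completing the Proof

Averaging Lemma 7 over $t$ and using concavity and Lemma 6 proves (4). As $\overline{\mathrm{Adv}}_T\le1$, the last term of (4) may be replaced by its minimum with $1$, and hence by its square root. Since $mn/d\le B_T$ and $1+\sqrt{20}<6$, we obtain $\overline{\mathrm{Adv}}_T\le6\sqrt{(1+\nu)B_T}$.

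Now let $M_t=I$. Then $G(W_t)=G(W_{t-1})=:G$, and the rows of $W_t-W_{t-1}$ lie in the range of $P$. Hence

$$\|(W_t-W_{t-1})^\top v\|=\big\|(A(W_t)-A(W_{t-1}))^\top G^{1/2}v\big\|,\qquad\|W_{t-1}^\top v\|\ge\|G^{1/2}v\|.$$

The supremum in (5) is thus at most $2\|A(W_t)\|_F^2+2\|A(W_{t-1})\|_F^2$. By (8) and $\min\{1,w\}\le\log(1+w)/\log2$, its minimum with $1$ is at most $3(b_t+b_t^-)$. Lemma 6 gives (5). □

*Proof of Corollary 2.* Theorem 1 gives $B_T\ge\varepsilon^2/(36(1+\nu))$. The first term of (3) is at most $2mn/d\le\varepsilon^2/(72(1+\nu))$. Subtract it and multiply by $T$. □

## C Proof of Theorem 3

### C.1 The Gaussian Mixture

Put

$$\bar x=\frac1n\sum_{i=1}^ny_ix_i,\qquad v=1+\frac{\kappa}{1+n\kappa},\qquad\bar\mu=\frac{n\kappa}{(1+n\kappa)\sqrt v}\,\bar x.$$

**Lemma 8.** *We have $\bar\mu\sim N(0,(S/d)I)$. Given $\mathcal D_t$, the label $y$ is uniform and independent of $yx/\sqrt v\sim N(\bar\mu,I)$. For $d>3$, condition (1) holds with $\nu=(1+S)d/(d-3)$.*

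*Proof.* We have $\bar x\sim N(0,(\kappa+1/n)I)$. The posterior of $\mu$ is Gaussian with mean $n\kappa\bar x/(1+n\kappa)$ and covariance $\kappa I/(1+n\kappa)$. The first two claims follow.

Condition on $\mathcal D_t$, let $\tilde x=yx/\sqrt v$, and fix a unit vector $w$. The component of $\tilde x$ orthogonal to $w$ is independent of $w^\top\tilde x$, and its squared norm stochastically dominates $\chi^2_{d-1}$. Since $\mathbb E[1/\chi^2_{d-1}]=1/(d-3)$,

$$\mathbb E\Big[\frac{d\,(w^\top x)^2}{\|x\|^2}\,\Big|\,\mathcal D_t\Big]\le\frac{d\,(1+\|\bar\mu\|^2)}{d-3}.$$

Take the supremum over $w$, and then use $\mathbb E\|\bar\mu\|^2=S$. □

### C.2 The Learner

Start from any fixed $W_0$ of rank $m$. On task $t$, multiply $W_{t-1}$ on the right by $I-P_t$. Then add $e^{\lambda t}\bar x^\top/\|\bar x\|$ to row $j\equiv t\pmod m$, and predict with the sign of that neuron. Both (2) and the stated norm bound hold.

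The active row is $e^{\lambda t}(\bar x/\|\bar x\|+r_t)$ with $r_t\in\ker P_t$. Let $J_t=\|r_t\|^2$. Each projection multiplies the expected squared norm of a row by $1-n/d$. Therefore

$$\mathbb EJ_{t+m}=\psi\,(1+\mathbb EJ_t),\qquad\psi=\big(e^{-2\lambda}(1-n/d)\big)^m\le e^{-b},$$

and $1+\mathbb EJ_t\to1/(1-\psi)\le1/(1-e^{-b})$.

By Lemma 8, the conditional test accuracy is $\Phi(\|\bar\mu\|/\sqrt{1+J_t})$. We claim that for $q\ge0$,

$$\sqrt{2\pi}\,\big(\Phi(q)-\tfrac12\big)\ge\frac{q}{\sqrt{1+q^2}}.$$

On $[0,2]$ this follows by comparing derivatives, since $q^2\le3\log(1+q^2)$ there. For $q\ge2$ the left side exceeds $1$.

The variable $J_t$ is a function of $P_t$ and the past. Given $\|\bar\mu\|$, the projection $P_t$ is still uniform, so $J_t$ is independent of $\|\bar\mu\|$. Jensen's inequality in $J_t$ gives

$$\sqrt{2\pi}\,\mathrm{Adv}_t\ge\mathbb E\frac{\|\bar\mu\|}{\sqrt{1+J_t+\|\bar\mu\|^2}}\ge\mathbb E\frac{\|\bar\mu\|}{\sqrt{1+\mathbb EJ_t+\|\bar\mu\|^2}}.$$

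Since $\|\bar\mu\|^2\sim S\chi_d^2/d$, letting $t\to\infty$ proves the lower bound.

Finally let $S\to\infty$ and $Sb\to0$. Then $b\to0$, $d\to\infty$ and $Y/(Sb)\to1$ in $L^1$, so the lower bound is $(1+o(1))\sqrt{Sb/(2\pi)}$. In (4) we have $\nu=(1+o(1))S$ and

$$\limsup_{T\to\infty}B_T\le\frac{mn}{d-n-m-1}+2m\lambda=(1+o(1))b.$$

The last term of (4) is $O(Sb)=o(\sqrt{Sb})$, so the two bounds match. □

## D Proof of Theorem 4

### D.1 Conventions

Take $C$ large enough that $\kappa=s/\sqrt d\le\gamma^2/(32n)$. Let $g(u)=a^\top\sigma(u)$, and let $\mathcal Q$ be the set of vectors $Da$ with $D$ diagonal and entries in $[\gamma,1]$. For $q,q'\in\mathcal Q$,

$$\gamma\le\|q\|\le1,\qquad\langle q',q/\|q\|\rangle\ge\gamma^2. \tag{9}$$

Every difference $g(u')-g(u)$ equals $\langle q',u'-u\rangle$ for some $q'\in\mathcal Q$. Also $g(u)=\langle\sigma'(u)\odot a,u\rangle$.

Each step in (6) has spectral and Frobenius norm $\eta$. For either constraint, $\Pi$ therefore acts as left multiplication by a matrix $M$ with $\|M\|_{\rm op}\le1$ and $\|I-M\|_{\rm op}\le\eta/R$. Without a constraint, $M=I$.

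Fix a task, give its test example the index $0$, and write $x_i'=y_ix_i=\mu+z_i$. Let $\mathcal G$ be the event that

$$\sqrt d/2\le\|x_i'\|\le2\sqrt d,\qquad\kappa d/2\le\langle x_i',x_j'\rangle\le2\kappa d\qquad(0\le i\ne j\le n).$$

We have $\|x_i'\|^2\sim(1+\kappa)\chi_d^2$. Each inner product has mean $\kappa d$ and variance $((1+\kappa)^2+\kappa^2)d\le5d$. By Chebyshev's inequality, for large $C$,

$$\mathbb P(\mathcal G^c)\le\frac{4(n+1)}d+\frac{10(n+1)^2}{s^2}\le\frac\varepsilon2.$$

### D.2 Training Margins

Let $W^\circ$ be the weights at the start of the task. For training example $i$, let $h_1,\dots,h_N$ be its margins just before its $N$ visits, and let $h_{N+1}$ be its final margin.

**Lemma 9.** *Assume $\mathcal G$. If there is a constraint, assume also that $\|W^\circ x_i\|\le1/2$. Then $h_1\ge y_ig(W^\circ x_i)-1/4$. If $h_{N+1}<3/4$, then $h_{N+1-k}<3/4-k\gamma^2/4$ for $k=1,\dots,N$.*

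*Proof.* By (9), a step on example $i$ raises its margin by at least $\gamma^2\eta\|x_i\|\ge\gamma^2/2$ before projection. A step on $j\ne i$ changes it by at most

$$\eta|\langle x_j,x_i\rangle|/\|x_j\|\le4\kappa\le\gamma^2/(8n).$$

With a constraint, $\|Wx_i\|\le1/2+2nN\le3nN$ throughout the task. Each projection thus changes the margin by at most $3nN\eta/R=\gamma^2/(8n)$.

The disturbances over any $n$ consecutive steps total at most $\gamma^2/4$. This proves the first claim. It also gives $h_{k+1}\ge h_k+\gamma^2/4$ when $h_k<1$, and $h_{k+1}\ge3/4$ when $h_k\ge1$. The second claim follows by backward induction. □

### D.3 Small Weights Generalize

**Lemma 10.** *Suppose $\|W^\circ\|_F\le F$. Then the task is fitted and its test example is classified correctly, except with probability at most*

$$\mathbb P(\mathcal G^c)+8nF^2+\frac{128F^2}{\eta^2\gamma^4s^2}.$$

*Proof.* Since $W^\circ$ is independent of the task, $\mathbb E\|W^\circ x_i\|^2\le2F^2$. By Markov's inequality, outside an event of the stated probability, $\mathcal G$ holds together with

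$$\|W^\circ x_i\|\le\tfrac12\quad(1\le i\le n),\qquad\|W^\circ x_0\|<\eta\gamma^2s/8.$$

Every training example then has $h_1\ge-3/4>3/4-N\gamma^2/4$. By Lemma 9 the task is fitted.

The first example has initial margin at most $1/2$, so at least one update occurs. Unrolling (6), the final weights are

$$W=M^{(0)}W^\circ+\eta\sum_kM^{(k)}\frac{q_k}{\|q_k\|}\frac{x_{i_k}'^\top}{\|x_{i_k}'\|},$$

where $k$ runs over the updates. Each $M^{(k)}$, including $M^{(0)}$, is a product of at most $nN$ of the matrices $M$ from D.1. It is therefore a contraction within $nN\eta/R\le\gamma^2/2$ of the identity.

The test margin equals $\langle q,Wx_0'\rangle$ for some $q\in\mathcal Q$. By (9), $\langle q,M^{(k)}q_k\rangle/\|q_k\|\ge\gamma^2/2$. On $\mathcal G$ we have $\langle x_{i_k}',x_0'\rangle/\|x_{i_k}'\|\ge s/4$. The test margin is thus at least $\eta\gamma^2s/8-\|W^\circ x_0\|>0$. □

For part (i), take $F=\eta$. For part (iv), take $F=R\sqrt m$ with the spectral cap and $F=R$ with the Frobenius ball. The ratio $R/\eta$ is polynomial in $n,1/\gamma,1/\varepsilon$. The last two terms in Lemma 10 are therefore at most such a polynomial times $1/s^2$, or times $m/s^2$ for the cap. Their sum is at most $\varepsilon/2$ for a suitable polynomial $C$. This proves (i) and (iv).

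### D.4 Trainability Without a Constraint

An unconstrained update on example $i$ at margin $h<1$ changes $\|W\|_F^2$ by exactly

$$\eta^2+\frac{2\eta h_+}{\|q\|\|x_i\|}-\frac{2\eta h_-}{\|q\|\|x_i\|},$$

where $h_\pm$ are the positive and negative parts of $h$. We have $\mathbb E\|x_i\|^{-1}\le(d-2)^{-1/2}\le2\eta$. Summed over one task, the first two terms thus have expectation at most $nN\eta^2(1+4/\gamma)\le5nN\eta^2/\gamma$.

Let $\mathcal B_t$ be the event that $\mathcal G$ holds for task $t$ but the task is not fitted. On $\mathcal B_t$, Lemma 9 applies to some example, and all its visits trigger updates. The subtracted terms then total at least

$$\eta^2\sum_{k=1}^N\Big(\frac{k\gamma^2}4-\frac34\Big)\ge\frac{\eta^2\gamma^2N^2}{16},$$

because $N\ge12/\gamma^2$. Since $\|W_0\|_F^2\le\eta^2$ and $\|W_T\|_F^2\ge0$,

$$\frac{\gamma^2N^2}{16}\sum_{t=1}^T\mathbb P(\mathcal B_t)\le1+\frac{5nNT}{\gamma}\le\frac{6nNT}\gamma.$$

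The average of $\mathbb P(\mathcal B_t)$ is therefore at most $96n/(\gamma^3N)\le\varepsilon/2$. Adding $\mathbb P(\mathcal G^c)$ proves (ii).

### D.5 Loss of Generalization

Without a constraint, $e_t=0$ and $\|W_T\|_{\rm op}\le\eta(1+nNT)$. Lemma 8 gives $\nu\le2(1+ns^2)$. If $m\le d/(Cs^2)$ and $C$ is large, Theorem 1 yields

$$\limsup_{T\to\infty}\overline{\mathrm{Adv}}_T\le6\sqrt{2(1+\nu)mn/d}\le\varepsilon.$$

For arbitrary $m$, let $u_t=W_t^\top a$. The row vector $u_t^\top$ satisfies Assumption 2 with width one and no erasure. By the same bound, the linear classifier $u_t$ has long-run average advantage at most $\varepsilon$.

Since $\sigma(z)-\sigma(-z)=(1+\gamma)z$, we have $f_t(x_0')-f_t(-x_0')=(1+\gamma)u_t^\top x_0'$. The events $f_t(x_0')>0$ and $f_t(-x_0')<0$ can thus occur together only if $u_t^\top x_0'>0$. The accuracy of $f_t$ is

$$\tfrac12\mathbb P\big(f_t(x_0')>0\big)+\tfrac12\mathbb P\big(f_t(-x_0')<0\big)\le\tfrac12+\tfrac12\mathbb P\big(u_t^\top x_0'>0\big).$$

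The last probability is the accuracy of $u_t$. Averaging over $t$ proves (iii). □

## E Proof of Theorem 5

### E.1 Accuracy Needs Information

Let $\bar\mu=(\bar\mu_1,\dots,\bar\mu_K)\sim N(0,(S/d)I_{Kd})$ collect the statistics of Lemma 8 for the $K$ mixtures of task $t$. For fixed $\theta$, the test accuracy given the training data and their mixture indices is

$$\alpha(\theta,\bar\mu)=\frac1K\sum_{k=1}^K\mathbb P_{y,z}\Big(y\,f\big(\theta;\,y\sqrt v(\bar\mu_k+z)\big)>0\Big).$$

By (F2) and the Cauchy–Schwarz inequality, $\alpha(\theta,\cdot)$ is $(2\pi K)^{-1/2}$-Lipschitz. Its mean over $\bar\mu$ is at most $1/2$, because $\bar\mu_k+z$ has a symmetric law.

An $L$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le\lambda^2L^2/2$ (Boucheron et al., 2013, Theorem 5.5). Hence, for every $\theta$ and $\lambda>0$,

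$$\log\mathbb E_{\bar\mu}\,e^{\lambda(\alpha(\theta,\bar\mu)-1/2)}\le\frac{\lambda^2S}{4\pi Kd}.$$

As in Xu & Raginsky (2017), apply the Donsker–Varadhan inequality to the joint law of $(\theta_t,\bar\mu)$ and the product of its marginals. This gives

$$\lambda\,\mathrm{Adv}_t\le I(\theta_t;\bar\mu)+\frac{\lambda^2S}{4\pi Kd}.$$

We may include the mixture indices in $Z_t$, so that $\bar\mu$ is a function of $Z_t$. Optimizing over $\lambda$ yields

$$\mathrm{Adv}_t\le\sqrt{\frac{S\,I(\theta_t;Z_t)}{\pi Kd}}. \tag{10}$$

### E.2 Information Needs Growth or Erasure

Let $\mathsf h$ denote differential entropy, and suppose inductively that $\mathsf h(\theta_{t-1})$ is finite. We claim that

$$\mathsf h(\theta_t\mid Z_t)\ge\mathsf h(\theta_{t-1})-\mathcal E_t. \tag{11}$$

Recall that $\theta_{t-1}$ is independent of $Z_t$. For smooth training, (11) holds with equality by the change-of-variables formula. For finite-precision training, $\theta_t$ is a translate of $\theta_{t-1}$ given $(Z_t,\omega_t)$. Therefore

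$$\mathsf h(\theta_t\mid Z_t)\ge\mathsf h(\theta_t\mid Z_t,\omega_t)=\mathsf h(\theta_{t-1})-I(\theta_{t-1};\omega_t\mid Z_t)\ge\mathsf h(\theta_{t-1})-\beta\log2.$$

It follows that $\mathsf h(\theta_t)\ge\mathsf h(\theta_t\mid Z_t)>-\infty$. The finite second moment gives $\mathsf h(\theta_t)<\infty$, which completes the induction. By (11),

$$\sum_{t=1}^TI(\theta_t;Z_t)=\sum_{t=1}^T\big[\mathsf h(\theta_t)-\mathsf h(\theta_t\mid Z_t)\big]\le\mathsf h(\theta_T)-\mathsf h(\theta_0)+\sum_{t=1}^T\mathcal E_t.$$

An isotropic Gaussian maximizes entropy for a given second moment, so

$$\mathsf h(\theta_T)-\mathsf h(\theta_0)\le\frac p2\log\frac{\mathbb E\|\theta_T\|^2}{p\sigma_0^2}.$$

Averaging (10) over $t$ and using concavity of the square root proves (7). □
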